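# The Order–Conservatism Trade-off of Affine Dynamic Backup Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the viability kernel a trajectory-based control barrier function can certify when its backup policies are affine. We consider stabilizable linear plants with $n$ states and compact, convex, origin-symmetric state and input constraints. The *loss* is the factor by which the kernel must be shrunk to fit inside the certified set, and the *order* $N$ is the number of poles in a prediction. If the reference is frozen during predictions, then for even $n$ some plant forces a loss of at least $3n/5$, however the set-point and gain are parametrized. A reference that moves during predictions achieves a loss of at most $4\sqrt n$ on every plant, with order polynomial in $n$ alone. For even $n$, any number of inputs, and $N$ between a fixed polynomial and $2^n$, the optimal worst-case loss is
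$$\Theta\left(\sqrt{\frac{n}{\log_2 N}\,\log_2\frac{2n}{\log_2 N}}\right).$$
With only $n/2$ inputs, it is still $\Omega(\sqrt{n/\log N})$.

## I. Introduction

Backup control barrier functions (CBFs) certify a state by predicting the response of a backup policy and checking it against the constraints [2]. Freire and Nicotra [1] replace the single policy with a family indexed by a virtual reference, which the safety filter steers online. Their example uses a linear quadratic regulator (LQR) with a free set-point, and the reference is held constant within each prediction. This raises two questions. How many safe states does such a family miss, and how many can a richer reference recover?

Several richer parametrizations are available: [3] adapts controller parameters online but fixes them within each prediction; [4] extends the constant-reference margins of [1] to disturbed systems; [5] enlarges the domain of a command governor with an auxiliary linear system; [6] optimizes such prediction dynamics for ellipsoidal certificates. Nonlinear policies can approach the viability kernel of a linear plant arbitrarily closely [7], although they may be very complex. We are not aware of earlier work that determines the trade-off between the order of the prediction dynamics and the size of the certified set uniformly over plants.

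This paper obtains that trade-off for stabilizable linear plants, symmetric convex constraints, and affine backup policies. Let $1\le d\le n$ be an integer, and let $n$ be even in the lower bounds. The contributions are the following:

- (a) For every plant, one linear reference generator of order at most $(2n/d)^{c_0d}$ has loss at most $4\sqrt{n/d}$. The constant $c_0$ is absolute, so the order bound does not depend on damping, stiffness, or the shape of the constraints.
- (b) On some plant with $2^{n/2}$ inputs, every family of order at most $(2n/d)^{d/2}$ has loss at least $\sqrt{n/d}/14$. This holds even if the set-point, gains, and poles are chosen separately for each state.
- (c) At order $N$, the worst-case loss is $\Omega(\sqrt{n/\log N})$ with $n/2$ inputs and $\Omega(\sqrt n/\log N)$ with one input.
- (d) At order $n\le N<2n$, some single-input plant forces a loss of at least $3(2n-N)/5$. This covers every affine design with a frozen reference.

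Several tools are borrowed. Bounding a function through its powers is due to Barvinok [8], and the same rate appears when convex bodies are approximated by polytopes [9]. The Fourier estimates are variants of Riesz product arguments such as [11], and are related to lower bounds for the uniform approximation property of $L^1$ [10]. The high-frequency limit is a form of two-scale convergence [12]. Widely spaced poles were used by Feron to show that ellipsoidal peak bounds are conservative; see [13].

## II. Preliminaries

Consider the linear plant
$$\dot x=Ax+Bu,\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m. \tag{1}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable. The sets $\mathcal X$ and $\mathcal U$ are compact, convex, symmetric about the origin, and have nonempty interior.

We write $z=(x,u)$ and let $\|z\|$ be the norm whose unit ball is $\mathcal X\times\mathcal U$. Euclidean and spectral norms are denoted by $|\cdot|$, and the Frobenius norm by $\|\cdot\|_F$. The signal norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are taken over $[0,\infty)$.

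A trajectory of (1) is *admissible* if $\|z(t)\|\le1$ for all $t\ge0$. The *viability kernel* $\mathcal R$ is the set of initial states of admissible trajectories.

### A. Affine Backup Families

Given a prestabilizing policy with flow $\Phi$ and constraints $c\ge0$, the trajectory-based dynamic safety margin of [1] is
$$\Delta(x,v)=\inf_{\tau\ge0}c\big(\Phi(\tau,x,v),v\big).$$
The safety filter chooses $u$ and $\dot v$ so that $(x,v)$ stays in $\tilde{\mathcal C}=\{\Delta\ge0\}$, the set of pairs whose prediction is admissible. The following definition allows part of the reference to move during the prediction.

**Definition 1.** An *affine backup family* has a reference $v=(p,\zeta)$, where $p$ ranges over an arbitrary set and $\zeta\in\mathbb R^q$. Its predictions hold $p$ constant and follow (1) with
$$\begin{bmatrix}u\\ \dot\zeta\end{bmatrix}=\begin{bmatrix}\bar u(p)\\0\end{bmatrix}+K(p)\begin{bmatrix}x-\bar x(p)\\ \zeta\end{bmatrix}. \tag{2}$$
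Here $(\bar x(p),\bar u(p))$ is an equilibrium of (1), and the closed-loop matrix is Hurwitz for every $p$. The *order* of the family is the largest degree of the minimal polynomial of this matrix.

The order is at most $n+q$. The LQR design of [1] has $q=0$, and therefore order at most $n$. Scheduling or adapting its gain does not change this bound.

**Definition 2.** The *certified set* of a family is $\mathcal S=\{x\mid\exists v,\ (x,v)\in\tilde{\mathcal C}\}$. Its *loss* is $\inf\{\gamma>0\mid\mathcal R\subset\gamma\mathcal S\}$.

Since $\mathcal S\subset\mathcal R$, the loss is at least one. A finite horizon with a terminal margin for the same policy certifies a subset of $\mathcal S$, so lower bounds on the loss also apply to that implementation.

### B. Mode Spaces

A *mode space* is a finite-dimensional space of real functions that is closed under the derivative $\partial$. It is the solution space of a linear differential equation with constant coefficients, and is invariant under time shifts. Its *rates* are the negated real parts of the eigenvalues of $\partial$.

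We use two published facts. First, Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Second, if $g$ belongs to an $N$-dimensional mode space with positive rates, then its Laplace transform $\hat g$ satisfies [14], [15]
$$\|g\|_1\le2N\sup_{\omega\in\mathbb R}|\hat g(i\omega)|. \tag{3}$$

**Lemma 1.** Let $\mathcal E$ be an $N$-dimensional mode space with rates in $[a,b]$, where $a>0$.

1. Every $g\in\mathcal E$ satisfies $g(t)^2\le2Nb\int_t^\infty g^2$ for all $t\in\mathbb R$.
2. There is a function $\bar g$ with $\|\bar g\|_1\le8N^4/a$ such that $|g(t)|\le\|g\|_\infty\,\bar g(t)$ for all $g\in\mathcal E$ and $t\ge0$.

*Proof:* Let $\{f_j\}$ be an orthonormal basis of $\mathcal E$ in $L^2[0,\infty)$. Then $\sum_jf_j(0)^2=-2\operatorname{Tr}\partial\le2Nb$. The Cauchy–Schwarz inequality and shift invariance give the first claim.

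For the second, let $Q=(i\omega-\partial)^{-1}$ act on the complexification of $\mathcal E$. Then $(Qg)(0)=\hat g(i\omega)$ and
$$|(Qg)(0)|^2=-2\operatorname{Re}\langle\partial Qg,Qg\rangle=2\operatorname{Re}\langle g,Qg\rangle.$$
Summing over the basis yields $\sum_j|\hat f_j(i\omega)|^2=2\operatorname{Re}\operatorname{Tr}Q\le2N/a$. Hence
$$|\hat g(i\omega)|^2\le(2N/a)\|g\|_2^2\le(2N/a)\|g\|_1\|g\|_\infty,$$
and (3) gives $\|g\|_1\le8N^3\|g\|_\infty/a$. Take $\bar g$ to be the sum of the absolute values of an Auerbach basis of $(\mathcal E,\|\cdot\|_\infty)$. ∎

## III. Averaging Analysis of the Prestabilized Dynamics

This section replaces an arbitrary admissible trajectory with an average of its own future values. The average is almost a trajectory from the same initial state. Section IV shows that it is also close to a signal of low order.

Fix an integer $1\le d\le n$ and define
$$M=(2n/d)^d,\qquad \gamma_0=2\sqrt{en/d}.$$
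We write $\alpha\lesssim\beta$ if $\alpha\le M^c\beta$ for an absolute constant $c$. Concavity of $d\log(2n/d)$ gives $M\ge2n$, so this notation absorbs constants and powers of $n$. It never hides a dependence on the plant or on the parameter $\ell$ introduced below.

### A. A Reproducing Kernel

The following lemma provides averaging weights that leave slow modes unchanged.

**Lemma 2.** Let $\mathcal E$ be a mode space of dimension at most $n$ with rates in $(0,\sigma/(2d)]$. There exists $g\in\mathcal E$ such that $\psi(t)=\sigma e^{-\sigma t}g(t)^{2d-1}$ satisfies
$$\int_0^\infty\psi f=f(0)\quad\forall f\in\mathcal E,\qquad\|\psi\|_1\le\gamma_0,\qquad\int_0^\infty t|\psi|\,dt\le\frac{2d\gamma_0}{\sigma}.$$

*Proof:* Define $\|f\|_*=(\int_0^\infty\sigma e^{-\sigma t}f^{2d}dt)^{1/(2d)}$. For $f\in\mathcal E$, the function $e^{-\sigma t/2}f^d$ lies in a mode space with rates at most $\sigma$ and dimension at most $\binom{n+d-1}{d}\le(2en/d)^d$. Lemma 1 gives
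$$f(0)^{2d}\le2(2en/d)^d\|f\|_*^{2d},$$
and thus $|f(0)|\le\gamma_0\|f\|_*$.

Let $g$ minimize the coercive function $\|g\|_*^{2d}/(2d)-g(0)$ over $\mathcal E$. Its first-order condition is the reproducing identity. Taking $f=g$ in that identity gives $\|g\|_*^{2d-1}\le\gamma_0$. Both bounds now follow from Hölder's inequality, since $\|1\|_*=1$ and $\|t\|_*=((2d)!)^{1/(2d)}/\sigma\le2d/\sigma$. ∎

### B. Normalized Dynamics

The dynamics depend on $z$ only through $(x,Bu)$, which ranges over a space of dimension at most $2n$. Give this space the quotient norm, and let $y=Ez$ be the coordinates in an Auerbach basis. Lifting each basis vector to a unit vector gives a linear map $R$ with
$$ER=I,\qquad|Ez|\le\sqrt{2n}\,\|z\|,\qquad\|Ry\|\le\sqrt{2n}\,|y|. \tag{4}$$

Consider the LQR problem with input $Bu$ and cost $\int|y|^2$. Choose state coordinates $\xi$ in which its value function is $|\xi|^2$. Completing the square gives $|y|^2+\frac d{dt}|\xi|^2=|\mu|^2$, where $\mu$ is the scaled deviation from the LQR input. In these coordinates, (1) becomes
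$$\begin{gathered}\dot\xi=A_0\xi+B_0\mu,\qquad y=C\xi+D\mu,\\ A_0+A_0^\top=-C^\top C,\qquad B_0=-C^\top D,\qquad D^\top D=I,\end{gathered} \tag{5}$$
where $A_0$ is Hurwitz and $|e^{A_0t}|\le1$ for $t\ge0$.

Define $\Theta(t)=Ce^{A_0t}C^\top$ and $\varrho(t)=\|e^{A_0t}\|_F^2$. By (5),
$$-\dot\varrho(t)=\|Ce^{A_0t}\|_F^2=\|e^{A_0t}C^\top\|_F^2.$$
Therefore $|\Theta(t)|^2\le\dot\varrho(s)\dot\varrho(t-s)$ for $0\le s\le t$. Setting $s=t/2$, or integrating the square root over $s$, and using $\varrho(0)=n$, we obtain
$$|\Theta(t)|\le-\dot\varrho(t/2),\qquad\|\Theta\|_1\le2n,\qquad|\Theta(t)|\le n/t. \tag{6}$$
In particular, the zero-state map from $\mu$ to $y$ has peak gain at most $2n+1$.

The state equation can also be written as $\dot\xi=-A_0^\top\xi-C^\top y$. Every bounded trajectory thus satisfies $\xi(t)=\int_0^\infty e^{A_0^\top s}C^\top y(t+s)\,ds$. Its input is $\mu=\mathcal Ly$, where
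$$(\mathcal Ly)(t)=D^\top\Big(y(t)-\int_0^\infty\Theta(s)^\top y(t+s)\,ds\Big). \tag{7}$$
The operator $\mathcal L$ also has peak gain at most $2n+1$. Since the free response is the total response minus the forced response, admissible trajectories satisfy
$$\|\mu\|_\infty\lesssim1,\qquad\sup_{r,s\ge0}|Ce^{A_0r}\xi(s)|\lesssim1. \tag{8}$$

### C. Gluing the Time Scales

Let $a_1>\dots>a_J>0$ be the distinct decay rates of the eigenvalues of $A_0$, and let $\ell\ge2d$ be an integer. Let $\mathcal E_j$ be the mode space associated with the eigenvalues of rate at most $a_j$, counted with multiplicity. Let $\psi_j$ be the kernel of Lemma 2 for $\mathcal E_j$ and $\sigma=\ell a_j$.

Set $a_{J+1}=0$ and $\psi_{J+1}=0$, and define
$$\chi_1=e^{-a_1t/\ell},\qquad\chi_j=e^{-a_jt/\ell}-e^{-a_{j-1}t/\ell}\quad(2\le j\le J+1).$$
These functions are nonnegative and sum to one. Given an admissible trajectory $z$, let
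$$z_j(t)=\int_0^\infty\psi_j(s)z(t+s)\,ds,\qquad z^\circ=\sum_{j=1}^{J+1}\chi_jz_j. \tag{9}$$
Each $z_j$ is a trajectory, and $\|z^\circ\|_\infty\le\gamma_0$. Subscripts and superscripts on $\xi$, $\mu$, $y$ refer to the corresponding $z$. The following proposition shows that $z^\circ$ nearly satisfies both the dynamics and the initial condition.

**Proposition 1.** Let $y^*$ be the response of (5) to the input $\mu^\circ$ from the initial state $\xi(0)$. Then $\|y^\circ-y^*\|_\infty\lesssim\ell^{-1/2}$.

*Proof:* The state error $\xi^\circ-\xi^*$ starts at $\xi_1(0)-\xi(0)$ and is driven by $\sum_j\dot\chi_j\xi_j=\sum_j\dot\chi_j(\xi_j-\xi)$. Extend each $\chi_j$ by zero to negative times, so that $d\chi_1$ has a unit atom at zero. Then
$$y^\circ(t)-y^*(t)=\sum_j\int_{[0,t]}\delta_j(t-s,s)\,d\chi_j(s), \tag{10}$$
where $\delta_j(r,s)=Ce^{A_0r}(\xi_j(s)-\xi(s))$. We claim that
$$|\delta_j(r,s)|\lesssim\phi_j(r)+\ell^{-1/2}, \tag{11}$$
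where $\phi_1=0$ and $\|\phi_j\|_1\lesssim1/a_{j-1}$ for $j\ge2$. Each $\chi_j$ has total variation at most two, and $|\dot\chi_j|\le a_{j-1}/\ell$ for $j\ge2$. Thus (10) and (11) imply the proposition.

To prove (11), fix $j$. Call an eigenvalue *slow* if its rate is at most $a_j$, and *fast* otherwise. Fast rates are at least $a_{j-1}$, and there are none when $j=1$. With $\Psi=\int_0^\infty\psi_j(\tau)e^{A_0\tau}d\tau-I$, variation of constants gives
$$|\delta_j(r,s)|\le|Ce^{A_0r}\Psi\xi(s)|+\|\mu\|_\infty\int_0^\infty|\psi_j(\tau)|\int_r^{r+\tau}|\Theta(t)|\,dt\,d\tau. \tag{12}$$

The matrix $\Psi$ commutes with $A_0$ and, by Lemma 2, vanishes on the slow spectral subspace. Hence $r\mapsto Ce^{A_0r}\Psi\xi(s)$ contains only fast modes. By (8) and $\|\psi_j\|_1\le\gamma_0$, its peak is $\lesssim1$. The second part of Lemma 1 bounds it by a function that is independent of $s$ and has integral $\lesssim1/a_{j-1}$.

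The last term of (12) vanishes for $j=J+1$, so let $j\le J$. Let $n_s$ be the number of slow eigenvalues. Let the columns of $V$ be an orthonormal basis of the fast spectral subspace, and define $\varrho_f(t)=\|e^{A_0t}V\|_F^2$. The entries of $e^{A_0t}V$ are fast and bounded by one, so Lemma 1 gives $\|\varrho_f\|_1\lesssim1/a_{j-1}$. For $j=1$, we have $\varrho_f=0$.

The squared Frobenius norm of a matrix dominates the sum of the squared moduli of its eigenvalues. Together with $|e^{A_0t}|\le1$, this gives
$$n_s(1-2a_jt)\le\varrho(t)\le n_s+\varrho_f(t).$$
It follows from (6) that
$$\int_r^{r+\tau}|\Theta|\le\min\big\{2\varrho_f(r/2)+2na_j(r+\tau),\ n\tau/r\big\}.$$
Using the first bound when $r\le1/(a_j\sqrt\ell)$ and the second otherwise, we obtain
$$\int_r^{r+\tau}|\Theta|\le2\varrho_f(r/2)+2n\ell^{-1/2}+2n\ell^{1/2}a_j\tau.$$
Since $\int\tau|\psi_j|\,d\tau\le2d\gamma_0/(\ell a_j)$, the last term of (12) is $\lesssim\varrho_f(r/2)+\ell^{-1/2}$. This proves (11). ∎

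## IV. Backup Policies with a Moving Reference

### A. Order Considerations

Each kernel $\psi_j$ belongs to a mode space of dimension at most
$$N_1=\binom{n+2d}{2d}\le\Big(\frac{3en}{2d}\Big)^{2d}\lesssim1.$$
The following proposition uses this fact and the Poisson approximation of Szász [16] to bound the order of $z^\circ$, up to a small error.

**Proposition 2.** Let $\ell\ge\max\{2d,4N_1\}$. There is a mode space $\mathcal F_0$ with positive rates and dimension $\lesssim\ell^7$ that has the following property. For every admissible trajectory $z$, some signal $\hat z$ with components in $\mathcal F_0$ satisfies $\|\hat z-z^\circ\|_\infty\lesssim1/\ell$.

*Proof:* Fix $j\le J$ and rescale time so that $\ell a_j=1$. Then $\chi_j(t)\le e^{-t/\ell^2}$, and $\psi=\psi_j$ lies in a mode space $\mathcal G$ of dimension at most $N_1$ with rates in $[1,2]$.

Let $I(t)=\int_t^\infty\psi^2$. Lemma 1 gives $-\dot I=\psi^2\le4N_1I$ on $\mathbb R$. Since $I(0)\le\gamma_0\|\psi\|_\infty$, we obtain $\|\psi\|_\infty\le4N_1\gamma_0$. Grönwall's inequality then gives
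$$|\psi(t)|\le4N_1\gamma_0\,e^{2N_1|t|},\qquad t\in\mathbb R. \tag{13}$$

Let $h=\ell^{-4}$ and define
$$\hat z_j(t)=\sum_{i=0}^{\ell^7}e^{-t/h}\frac{(t/h)^i}{i!}\int_{ih}^\infty\psi(s-t)z(s)\,ds.$$
As a function of $t$, each integral has components in $\{f(-t)\mid f\in\mathcal G\}$. The components of $\chi_j\hat z_j$ therefore lie in a mode space that does not depend on $z$. Its dimension is at most $2(\ell^7+1)N_1$, and its rates are at least $\ell^4-2>0$.

Let $S$ be $h$ times a Poisson variable of mean $t/h$, so that $S$ has mean $t$ and variance $th$. Then
$$z_j(t)-\hat z_j(t)=\mathbb E\Big[\mathbf 1_{S\le\ell^3}\int_t^S\psi(s-t)z(s)\,ds\Big]+\mathbb P(S>\ell^3)\,z_j(t).$$
The Poisson moment generating function and the bound $e^s-1-s\le s^2$ for $|s|\le1$ give
$$\mathbb E\,e^{4N_1|S-t|}\le2e^{16N_1^2ht}\le2e^{t/\ell^2}.$$
By (13) and the Cauchy–Schwarz and Markov inequalities,
$$\|z_j(t)-\hat z_j(t)\|\le4N_1\gamma_0\sqrt{2t}\,\ell^{-2}e^{t/(2\ell^2)}+\gamma_0t\ell^{-3}.$$
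After multiplication by $\chi_j(t)\le e^{-t/\ell^2}$, the right-hand side is at most $(4N_1+1)\gamma_0/\ell$. Undo the rescaling and take $\hat z=\sum_{j\le J}\chi_j\hat z_j$. ∎

### B. Construction of the Reference Generator

The following theorem corrects $\hat z$ to an exact trajectory and uses it as a moving reference.

**Theorem 1.** There is an absolute constant $c_0\ge1$ such that the following holds. For every plant satisfying Assumption 1 and every integer $1\le d\le n$, some affine backup family of order at most $N=(2n/d)^{c_0d}$ has loss at most $4\sqrt{n/d}$. This family has no parameter $p$, has at most $(n+m)N$ reference states, and has a convex set $\tilde{\mathcal C}$.

*Proof:* Let $x_0\in\mathcal R$, and let $z$ be an admissible trajectory from $x_0$. Take $y^*$ and $\hat z$ from Propositions 1 and 2, and let $\hat y=E\hat z$. By (4), $\|\hat y-y^*\|_\infty\lesssim\ell^{-1/2}$.

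Let $\tilde y$ be the response of (5) to the input $\mathcal L\hat y$ from the initial state $\xi(0)$. The bounded trajectory $y^*$ has the same initial state and has input $\mathcal Ly^*$. Therefore
$$\|\tilde y-y^*\|_\infty\le(2n+1)^2\|\hat y-y^*\|_\infty\lesssim\ell^{-1/2}.$$
By (7) and shift invariance, the components of $\mathcal L\hat y$ lie in $\mathcal F_0$. Those of $\tilde y$ thus lie in the mode space $\mathcal F$ whose characteristic polynomial is the product of those of $\mathcal F_0$ and $A_0$.

Define $\tilde z=\hat z+R(\tilde y-\hat y)$. Since $E\tilde z=\tilde y$, this is a trajectory of (1) from $x_0$. Its components lie in $\mathcal F$, and $\|\tilde z-z^\circ\|_\infty\lesssim\ell^{-1/2}$.

Now fix $\ell=\lceil M^{c_1}\rceil$, where $c_1$ is a sufficiently large absolute constant. The hypotheses of both propositions hold, and the last error is at most $1/2$. Hence
$$\|\tilde z\|_\infty\le\gamma_0+\tfrac12\le\gamma\triangleq4\sqrt{n/d},\qquad n+\dim\mathcal F\le M^{c_0}$$
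for an absolute constant $c_0$.

Let $\mathcal T$ be the space of all trajectories $\zeta=(\zeta_x,\zeta_u)$ of (1) with components in $\mathcal F$. It does not depend on $x_0$, is invariant under $\partial$, and has dimension at most $(n+m)\dim\mathcal F$. Take $\mathcal T$ as the reference space and, for any stabilizing gain $K_0$, define
$$u=\zeta_u(0)+K_0\big(x-\zeta_x(0)\big),\qquad\dot\zeta=\partial\zeta. \tag{14}$$
In the coordinates $(x-\zeta_x(0),\zeta)$, the closed-loop matrix is block diagonal with blocks $A+BK_0$ and $\partial$. It is Hurwitz, and its minimal polynomial has degree at most $n+\dim\mathcal F$.

The prediction from the state $x_0/\gamma$ with reference $\tilde z/\gamma$ is the admissible trajectory $\tilde z/\gamma$. Thus $\mathcal R\subset\gamma\mathcal S$. Finally, $\tilde{\mathcal C}$ is convex because predictions are linear in $(x,\zeta)$. ∎

**Remark 1.** In the filter of [1], the pair (14) takes the place of the backup action that freezes the reference. Adding the constraint $\zeta(0)\in\mathcal X\times\mathcal U$ does not affect the proof and makes $\tilde{\mathcal C}$ compact. All predictions from $\tilde{\mathcal C}$ then enter a small invariant ellipsoid within a common time, so a finite horizon with a quadratic terminal margin certifies the same set. That horizon depends on the plant.

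## V. Bank of Unstable Oscillators

To show that Theorem 1 has the optimal rate, let $n=2k$, identify $\mathbb R^n$ with $\mathbb C^k$, and consider
$$\dot x_j=(\sigma_j+i\nu\omega_j)x_j-\sigma_j(Hu)_j,\qquad j=1,\dots,k. \tag{15}$$
Here $\sigma_j>0$, the frequencies $\omega_j>0$ are linearly independent over $\mathbb Q$, and $\nu$ is large. The real matrix $H$ has nonzero rows and satisfies $H\mathcal U\subset[-1,1]^k$. The state constraints are $|x_j|\le1$.

The eigenvalues are distinct and every mode is actuated, so the plant is controllable. An input with values in $\mathcal U$ gives an admissible trajectory if and only if
$$x_j(0)=\sigma_j\int_0^\infty e^{-(\sigma_j+i\nu\omega_j)t}(Hu)_j\,dt,\qquad j=1,\dots,k. \tag{16}$$

Fix $N$. Let $\mathcal S_\nu$ be the set of states (16) produced by $\mathcal U$-valued inputs that satisfy $\partial P(\partial)u=0$ for some monic polynomial $P$ of degree $N$. The polynomial may depend on the state. By (2), every family of order at most $N$ satisfies $\mathcal S\subset\mathcal S_\nu$.

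### A. High-Frequency Limit

Let $\theta$ be uniform on the torus $(\mathbb R/2\pi\mathbb Z)^k$, let $\mathbb E$ denote its average, and let $e_j\in\mathbb Z^k$ be the unit vectors. The following lemma shows that each pole can serve only one harmonic as $\nu$ grows.

**Lemma 3.** Suppose that $x^\nu\in\mathcal S_\nu$ and $x^\nu\to x$ along a sequence $\nu\to\infty$. There is a finite sum
$$Y(t,\theta)=\sum_{\alpha\in\mathbb Z^k}Y_\alpha(t)e^{i\alpha\cdot\theta}$$
that takes values in $\mathcal U$ for $t\ge0$ and satisfies
$$x_j=\sigma_j\int_0^\infty e^{-\sigma_jt}(HY_{e_j})_j\,dt. \tag{17}$$
Moreover, if $N_\alpha$ is the least degree of a monic complex polynomial in $\partial$ that annihilates $Y_\alpha$, then $\sum_{\alpha\ne0}N_\alpha\le N$.

*Proof:* Let $u^\nu$ produce $x^\nu$. It is annihilated by $\prod_{l=0}^N(\partial-\lambda_l^\nu)$, where $\lambda_0^\nu=0$. Pass to a diagonal subsequence along which, for all $\alpha$ and $l$, the signal $u^\nu e^{-i\nu(\alpha\cdot\omega)t}$ has a weak-$*$ limit $Y_\alpha$ in $L^\infty$ and the number $\lambda_l^\nu-i\nu\alpha\cdot\omega$ converges in $\mathbb C\cup\{\infty\}$. Then (17) follows from (16).

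By rational independence, each $l$ has a finite limit for at most one $\alpha$. For $l=0$, this is $\alpha=0$. The demodulated signal is annihilated by $\prod_l(\partial-\lambda_l^\nu+i\nu\alpha\cdot\omega)$. Divide each factor whose root diverges by that root, and pass to the limit in the sense of distributions. The factors with finite limits then annihilate $Y_\alpha$, and $Y_\alpha=0$ if there are none. This proves the bound on the degrees.

Finally, let $\phi$ be a probability density on $[0,\infty)$, and let $G\ge0$ be a trigonometric polynomial with mean one. The normalized average of $u^\nu$ with weight $\phi(t)G(\nu\omega t)$ lies in $\mathcal U$ and converges to $\int\phi\,\mathbb E[YG]\,dt$. Since $Y$ is continuous, letting $\phi$ and $G$ concentrate at a point gives $Y(t,\theta)\in\mathcal U$. ∎

### B. Families of Arbitrary Order

The following theorem bounds the loss of every affine family, whatever its dependence on $p$.

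**Theorem 2.** Let $n$ be even and $N\ge2$. In each case below, there is a plant with $n$ states satisfying Assumption 1 on which every affine backup family of order at most $N$ has at least the stated loss.

1. If $N\le(2n/d)^{d/2}$ for an integer $1\le d\le n$: loss $\sqrt{n/d}/14$, with $2^{n/2}$ inputs.
2. If $N\ge n$: loss $c\sqrt{n/\log N}$, with $n/2$ inputs and injective $B$, where $c>0$ is absolute.
3. For any $N\ge2$: loss $\sqrt n/(6\lceil\log_2N\rceil)$, with one input.

*Proof:* Take $\sigma_j=1$ and write $\cos\theta=(\cos\theta_j)_j$. Define
$$W=\mathbb E\max_{u\in\mathcal U}(\cos\theta\cdot Hu),\qquad W_N=\sup_F\mathbb E[\cos\theta\cdot HF(\theta)],$$
where $F$ ranges over $\mathcal U$-valued trigonometric polynomials with at most $N$ nonconstant Fourier terms.

By (16) and equidistribution, the maximum of $\sum_j\operatorname{Re}x_j$ over $\mathcal R$ tends to $W$ as $\nu\to\infty$. By compactness and Lemma 3, applied with $F=\int_0^\infty e^{-t}Y\,dt$, the upper limit of its supremum over $\mathcal S_\nu$ is at most $W_N$. Any number below $W/W_N$ is therefore a lower bound on the loss for large $\nu$.

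We will use Bernstein's inequality: a polynomial $Q$ of degree at most $s$ satisfies $|Q'(0)|\le(s/r)\max_{[-r,r]}|Q|$.

*Case 1.* Let the columns of $H$ be all vectors $b\in\{-1,1\}^k$, and let $\mathcal U$ be the unit $\ell^1$ ball. Then $H\mathcal U=[-1,1]^k$ and $W=2k/\pi$. We claim that every real trigonometric polynomial $f$ with at most $N$ nonconstant terms satisfies
$$|\mathbb E[(b\cdot\cos\theta)f]|\le6\sqrt{kd}\;\mathbb E|f|. \tag{18}$$

Normalize so that $\mathbb E|f|=1$, and define the polynomial
$$P(\rho)=\mathbb E\Big[f\prod_j(1+i\rho b_j\cos\theta_j)\Big].$$
The left-hand side of (18) is $|P'(0)|$, and $|P(\rho)|\le e^{k\rho^2/2}$ for real $\rho$. A Fourier term of $f$ that involves $s$ angles contributes a monomial of degree $s$, with coefficient at most $2^{-s}$ in modulus.

Let $r=\sqrt{d/k}$. On $[-r,r]$, the monomials of degree above $d$ contribute at most $N(r/2)^d\le1$. The truncation $P_d$ to degree $d$ thus satisfies
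$$|P_d(\rho)|\,(1-\rho^2/r^2)^d\le(e^{k\rho^2/2}+1)e^{-k\rho^2}\le2,\qquad|\rho|\le r.$$
Bernstein's inequality in degree $3d$ gives $|P'(0)|\le6d/r$, which is (18).

Summing (18) over the components of $F$ gives $W_N\le6\sqrt{kd}$. Hence $W/W_N\ge\sqrt{n/d}/(3\pi\sqrt2)>\sqrt{n/d}/14$.

*Case 2.* Let $H=I$, $\eta=1/(k(N+1))$, and $L=12k/\eta^2$. There are points $\theta^1,\dots,\theta^L$ such that
$$\Big|\frac1L\sum_le^{i\alpha\cdot\theta^l}\Big|\le\eta,\qquad\forall\alpha\in\{-2,\dots,2\}^k\setminus\{0\}. \tag{19}$$
Indeed, as in the random construction of small-bias sets [17], Hoeffding's inequality shows that independent uniform points fail with probability at most $4\cdot5^ke^{-3k}<1$. Define
$$\mathcal U=\{u\in[-1,1]^k:|u\cdot\cos\theta^l|\le\beta\ \ \forall l\},\qquad\beta=\sqrt{2k\ln(8L)}.$$
By Hoeffding's inequality, $\operatorname{sign}(\cos\theta)\in\mathcal U$ with probability at least $3/4$. Thus $W\ge2k/\pi-k/4\ge k/3$.

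Given $F$, let $F^\flat$ be its convolution with the probability density $\prod_j(1+\cos\theta_j)$. It takes values in $\mathcal U$, so $G=\cos\theta\cdot F^\flat$ satisfies $G(\theta^l)\le\beta$ for all $l$. The Fourier coefficients of $G$ are supported in $\{-2,\dots,2\}^k$, and their moduli sum to at most $k(N+1)$. By (19),
$$\tfrac12\mathbb E[\cos\theta\cdot F]=\mathbb EG\le\beta+1.$$
For $N\ge n$, this gives $W_N=O(\sqrt{k\log N})$, as required.

*Case 3.* Let $H$ be a column of ones and $\mathcal U=[-1,1]$. The sum $Z=\sum_j\cos\theta_j$ satisfies $\mathbb EZ^2=k/2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Hölder's inequality,
$$W=\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{n/12}.$$

Given $F$, the polynomial $P(\rho)=\mathbb E[F\prod_j(1+\rho\cos\theta_j)]$ is bounded by one on $[-1,1]$, and $P'(0)=\mathbb E[ZF]$. Its monomials of degree above $s=\lceil\log_2N\rceil$ contribute at most $N2^{-s-1}\le1/2$ on that interval. Bernstein's inequality gives $W_N\le3s/2$, so $W/W_N>\sqrt n/(6s)$. ∎

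### C. Families with a Frozen Reference

The following theorem shows that the rate $\sqrt n$ is out of reach unless the order is nearly doubled. Its case $N=n$ covers every affine family whose reference is frozen.

**Theorem 3.** Let $n$ be even and $n\le N<2n$. On some single-input plant with $n$ states satisfying Assumption 1, every affine backup family of order at most $N$ has loss at least $3(2n-N)/5$.

*Proof:* In (15), let $H$ be a column of ones, $\mathcal U=[-1,1]$, and $\sigma_j=10^{4j}$. The intervals $[0.01/\sigma_j,100/\sigma_j)$ are disjoint. Apply $u=\operatorname{sign}\cos(\nu\omega_jt)$ on the $j$th interval and $u=0$ elsewhere. By (16) and equidistribution, the resulting states $x^\nu\in\mathcal R$ satisfy
$$x_j^\nu\to\tfrac2\pi(e^{-0.01}-e^{-100})>0.63.$$

Let $\gamma=3(2n-N)/5$, and suppose that a loss below $\gamma$ is possible along a sequence $\nu\to\infty$. Since $\mathcal R$ is convex and contains the origin, $x^\nu/\gamma\in\mathcal S_\nu$. Apply Lemma 3 to the limit $x$ of these states.

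Every $x_j$ is nonzero, so $N_{\pm e_j}\ge1$. This accounts for $n$ of the $N$ available degrees. Call a pair $\pm\alpha\ne0$ *exceptional* if it is some $\pm e_j$ with $N_{e_j}\ge2$, or if it is any other pair with $N_\alpha\ge1$. Since $Y$ is real, $N_{-\alpha}=N_\alpha$, and there are at most $(N-n)/2$ exceptional pairs.

For each exceptional pair, delete one index $j$ with $\alpha_j\ne0$. The set $\mathcal J$ of remaining indices has at least $(2n-N)/2$ elements. Averaging $Y(0,\theta)$ over the deleted angles removes every exceptional term and leaves
$$Y_0(0)+2\operatorname{Re}\sum_{j\in\mathcal J}Y_{e_j}(0)e^{i\theta_j}\in[-1,1],\qquad\forall\theta.$$
Comparing the maximum and minimum gives $\sum_{j\in\mathcal J}|Y_{e_j}(0)|\le1/2$.

For $j\in\mathcal J$, we have $Y_{e_j}(t)=Y_{e_j}(0)e^{-\lambda_jt}$, and boundedness forces $\operatorname{Re}\lambda_j\ge0$. By (17), $|x_j|\le|Y_{e_j}(0)|$. We obtain the contradiction
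$$\frac12\ge\sum_{j\in\mathcal J}|x_j|\ge\frac{2n-N}{2}\cdot\frac{0.63}{\gamma}=0.525.\qquad∎$$

### D. Optimality of the Trade-off

Let $\Gamma(n,N)$ be the supremum, over plants with $n$ states and any number of inputs that satisfy Assumption 1, of the infimal loss among affine backup families of order at most $N$.

**Corollary 1.** For even $n$ and $(2n)^{c_0}\le N\le2^n$, with absolute implied constants,
$$\Gamma(n,N)=\Theta\left(\sqrt{\frac{n}{\log_2N}\,\log_2\frac{2n}{\log_2N}}\right).$$

*Proof:* Let $L=\log_2N$, $\rho=\log_2(2n/L)\ge1$, and $d_*=L/\rho\ge1$. The claimed rate is $\sqrt{n/d_*}$. The function $\varphi(d)=d\log_2(2n/d)$ is increasing on $(0,n/2]$.

For a small absolute constant $s>0$,
$$\varphi(sd_*)\le sL\big(2+\log_2(1/s)\big)\le L/c_0.$$
Also $\varphi(1)\le L/c_0$ by hypothesis. Theorem 1 with $d=\max\{1,\lfloor sd_*\rfloor\}$ gives the upper bound.

For the lower bound, let $d=\lceil8d_*\rceil$. If $d>n/2$, then $n/d_*<18$ and the bound $\Gamma\ge1$ suffices. Otherwise,
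$$\varphi(d)\ge\varphi(8d_*)\ge8d_*\max\{2,\rho-3\}\ge2L,$$
and the first case of Theorem 2 applies. ∎

## VI. Conclusion

This paper characterized the worst-case conservatism of affine backup families for linear plants with symmetric convex constraints. A frozen reference can lose a factor of order $n$. A moving reference of polynomial order reduces the loss to order $\sqrt n$, and no polynomial order improves that rate when the number of inputs is unrestricted. A dimension-independent loss requires exponential order, and exponential order suffices.

The exponent $c_0$ is large and was not optimized. The exactly matching example has exponentially many inputs; with $n/2$ inputs, a gap of order $\sqrt{\log_2(2n/\log_2N)}$ remains. The lower bounds use rapidly oscillating plants chosen for the given $N$, and they do not apply to saturated or otherwise nonlinear backup policies. Closing that gap and treating asymmetric constraints remain open.
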